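# Minimax Meta-Learning Online Control for Unknown Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller faces $N$ tasks in sequence. In each task it runs an unknown stable linear system with $m$ inputs for $T$ steps, under adversarial disturbances and convex costs. The impulse responses of the systems span an unknown subspace of dimension $r\le\min\{m,N\}$. For strongly convex costs, we prove that the minimax regret per task against linear feedback of bounded Frobenius norm is
$$\widetilde\Theta\Big(\min\Big\{T,\ \big(r+m\sqrt{r/N}\big)\sqrt T\Big\}\Big).$$
For general convex costs we prove a corresponding $T^{2/3}$ upper bound. The algorithm runs in polynomial time and accepts the tasks in any order. It needs no task diversity, no initial representation and no knowledge of $r$. The result covers tasks so short that none of them can reveal its own dynamics. In that regime independent learning has linear regret, while meta-learning attains $\widetilde O(r\sqrt T)$ once $N\ge m^2/r$. The main tool is a global guarantee for a nonconvex subspace update on arbitrary task sequences.

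## I. Introduction

Meta-learning tries to make a new task cheap by reusing what earlier tasks revealed. It matters most when each task supplies too little data to be solved alone. The learner must then assemble a shared representation from many inconclusive episodes.

Online control offers a precise way to measure the benefit. For a known linear system with adversarial disturbances and convex costs, regret $\widetilde O(\sqrt T)$ is achievable [2]. For an unknown system with a given stabilizing controller, the known bounds are $\widetilde O(T^{2/3})$ for convex costs [3], [4] and $\widetilde O(\sqrt T)$ for strongly convex costs [5]. These bounds carry polynomial factors of the dimension, so they say nothing about short tasks on large systems.

Muthirayan, Kalathil and Khargonekar [1] introduced meta-learning into this framework. For known dynamics, they learn an initial policy across tasks and reduce the constant multiplying $\sqrt T$. They leave unknown dynamics for future work.

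This paper treats unknown dynamics, where the controller must also pay for its information. It cannot estimate a plant cheaply until it knows which inputs to try. It can learn which inputs to try only from plants that it failed to estimate. Moreover, a new direction of variation may first appear at any point in the sequence. We show that these obstacles cost only logarithmic factors.

**Contributions:**

1. We give an online representation learner whose total squared error is $\widetilde O((Nr+m^2)/s)$ when it uses $\widetilde O(rs)$ bounded probes per task (Theorem 1). This holds for every $s\ge1$ and every task sequence of rank at most $r$.
2. With $\rho=\sqrt{r^2+rm^2/N}$, we obtain meta-regret $\widetilde O(\rho\sqrt T)$ for strongly convex costs and $\widetilde O((\rho T)^{2/3})$ for convex costs (Theorem 2). The rank need not be known (Theorem 3).
3. We prove a matching lower bound for strongly convex costs (Theorem 4). It also shows that independent learning pays $\Omega(\min\{T,m\sqrt T\})$ even on identical plants.

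**Related Works:**

*Multi-task Control:* Lee et al. [6] study a shared representation for linear-quadratic tasks that run concurrently under stochastic noise. They assume task diversity and an accurate initial representation, and their general bound contains a term $T^{3/4}/N^{1/5}$. Their model differs from ours, so the rates are not directly comparable. Other formulations include meta-adaptive nonlinear control [7] and meta-learned receding-horizon control [8].

*Representation Learning:* Guarantees for moment methods and gradient-based meta-learning commonly assume diverse tasks [9], [10]. Convex relaxations handle arbitrary sequences when the data are supplied passively [11]. In stochastic linear bandits, our two-term rate appears as a lower bound in [12], and matching upper bounds are stated in [13]. Duong, Wang and Zhang [14] give a sequential bound without diversity that has additional terms, including one of order $m^2$ per task.

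As far as we know, the sequential bandit methods that avoid diversity follow the idea of [15]: they estimate selected tasks in the full dimension. This needs $T\gtrsim m^2$. Our method has no such requirement.

*Streaming Subspace Methods:* Our outer loop modifies Oja's rule [16]. Determinant potentials were used for subspace estimation from random data in [17], and Oja's rule was analyzed on fully observed adversarial streams in [18]. The value of adaptive measurements in finding a hidden direction was shown in [19], [20]. Our contraction step is in the spirit of the rescaled perceptron [21]. What we add is a randomized update and a two-determinant potential that together handle arbitrary task order and very noisy measurements.

**Notations:** We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The symbol $q$ is the unit delay, and signals vanish at times $t\le0$. A filter $M=\sum_lM^{[l]}q^l$ has norm $\|M\|_1=\sum_l\|M^{[l]}\|$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides factors polynomial in $\kappa$, $1/\gamma$ and $\log(nmNT)$.

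## II. Problem Setting

Task $i\in\{1,\dots,N\}$ lasts $T\ge3$ steps and has dynamics
$$x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad x_{i,1}=0,$$
with $x_{i,t}\in\mathbb R^n$ and $u_{i,t}\in\mathbb R^m$. The controller observes the state, chooses an input, and then learns the cost function $c_{i,t}$. It is never told $A_i$ or $B_i$. All plants, disturbances and costs are fixed in advance by an adversary. The controller may randomize.

Fix known constants $\kappa\ge1$, $\gamma\in(0,1)$, $\mu\in[0,1]$ and $D\ge1$.

**Assumption 1 (System Model).** For all $i,t$, we have $\|A_i^t\|\le\kappa(1-\gamma)^t$, $\|B_i\|\le\kappa$ and $|w_{i,t}|\le1$.

For an unstable plant with a given stabilizing gain, the assumption is applied to the closed loop. Without such a gain, even the first task can incur regret exponential in the dimension [22].

**Assumption 2 (Cost Functions).** Each $c_{i,t}$ is differentiable and $\mu$-strongly convex in $z=(x,u)$, with $|\nabla c_{i,t}(z)|\le\kappa(1+|z|)$. The case $\mu=0$ means convex.

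Let $\Pi_i$ consist of the policies $u=Kx$ satisfying
$$\|K\|\le\kappa,\qquad |K|\le D,\qquad \|(A_i+B_iK)^t\|\le\kappa(1-\gamma)^t\quad(t\ge0).$$
Write $J_i$ for the total cost in task $i$. Following [1], the **meta-regret** is
$$R^{\rm meta}_N=\frac1N\sum_{i=1}^N\Big(J_i(\text{controller})-\min_{K\in\Pi_i}J_i(K)\Big).$$

Put $H=\lceil\gamma^{-1}\log T\rceil$ and $\Gamma=2\kappa^2\sqrt H/\gamma$. The normalized impulse response of task $i$ is the vertically stacked matrix
$$\theta_i=\Gamma^{-1}\big(B_i;\ A_iB_i;\ \dots;\ A_i^{H-1}B_i\big).$$
It satisfies $\|\theta_i\|\le1$ and $|\theta_i|^2\le m$. We identify matrices of this shape with vectors in $\mathbb R^p$, appending zero rows if necessary so that $p\ge5m$.

**Assumption 3 (Task Similarity).** The vectors $\theta_1,\dots,\theta_N$ lie in an unknown subspace of dimension $r$, where $1\le r\le\min\{m,N\}$.

This covers any sequence drawn from $r$ distinct plants. It also covers a common $A$ with the $B_i$ in an $r$-dimensional subspace. If $(A_i,B_i)$ ranges over an unknown affine family with $d$ parameters, then $\theta_i$ is a polynomial of degree at most $H$ in those parameters. The rank is then at most $\binom{H+d}{d}$, which is polylogarithmic in $T$ for fixed $d$.

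## III. Review: Online Control with an Estimated Model

The inner loop is the disturbance-response controller of [4]. We omit the task index here.

Let $G=\sum_{l\ge1}A^{l-1}Bq^l$. Then $x=x^0+Gu$, where $x^0$ is the state under zero input. An estimate $\hat\theta$ defines a filter $\hat G$ of degree $H$, whose coefficients are the blocks of $\Gamma\hat\theta$. For every $t$, let $\hat x^0_t$ be the projection of $x_t-(\hat Gu)_t$ onto the ball of radius $1+\kappa/\gamma$. The predicted state and input under a filter $M$ are
$$z_t(M)=\big((\hat x^0+\hat GM\hat x^0)_t,\ (M\hat x^0)_t\big).$$

Set $\nu=\kappa(1+\kappa^3/\gamma)$ and $H'=(2\lceil\log_2T\rceil+1)H$. Let $\mathcal M$ contain the filters of degree at most $H'$ whose coefficients have operator norm at most $2\nu$.

> **Algorithm 1: Online control after $t_0$ probing steps**
>
> Set $M_{t_0+1}=0$. For $t=t_0+1,\dots,T$, play $u_t=(M_t\hat x^0)_t$ and update
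> $$M_{t+1}=\mathrm{Proj}_{\mathcal M}\Big(M_t-\tfrac D{\sqrt T}\,\nabla_M\big\langle\nabla c_t(x_t,u_t),z_t(M)\big\rangle\Big).$$

**Lemma 1.** *Suppose Assumptions 1–2 hold, $|u_t|\le1$ for $t\le t_0$, and $\|\hat\theta\|\le1$. With $e=|\hat\theta-\theta|^2$, the task regret is at most*
$$\widetilde O\big(t_0+D\sqrt T+T\min\{\sqrt e,\ e/\mu\}\big).$$

Here and below, a term with $\mu$ in the denominator is omitted from a minimum when $\mu=0$. Quadratic sensitivity to model error under strong convexity is due to Simchowitz [5]. Appendix A proves the dimension-free form needed here.

## IV. Meta-learning Online Control Algorithm

A **pulse** is an input $u$ with $|u|\le1$, followed by $H-1$ zero inputs. Each task begins with a sequence of pulses, during which the state has norm at most $2\kappa^2/\gamma$. Stacking the $H$ states that follow a pulse and dividing by $\Gamma$ gives
$$o=\theta u+\xi,\qquad |\xi|\le1. \tag{1}$$
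The vector $\xi$ is what would have been observed had $u$ been zero. It can depend on earlier pulses, but it is fixed before $u$ is drawn.

We use two kinds of measurement, each with fresh uniform signs $\varepsilon_j$.

- A **full measurement** plays $u=\varepsilon/\sqrt m$ and returns $m\,ou^\top$. It estimates $\theta$.
- A **coordinate measurement** of a matrix $X$ with $|X|\le1$ uses its singular value decomposition $X=\sum_j\tau_je_jf_j^\top$. It plays $u=\sum_j\varepsilon_j\tau_jf_j$ and returns $\sum_j\varepsilon_je_j^\top o$. It estimates $\langle X,\theta\rangle$.

A full measurement has variance up to order $m^2$, while a coordinate measurement has constant variance. The outer loop therefore learns which coordinates to measure.

It maintains a search frame $V$ and a linear contraction $F$. The frame rotates toward the part of the tasks that $F$ has not yet suppressed. The map $F$ then shrinks the directions that the frame finds. The strongly shrunk directions form the learned representation.

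### A. Algorithm with the Knowledge of $r$

For an integer $s\ge1$, set
$$k=2r+3,\qquad \ell=\log(2pNs),\qquad \Lambda=\frac{N+54\ell m^2/r}{s},\qquad \sigma^2=\frac r{25N}.$$

> **Algorithm 2: Meta-learning with known rank**
>
> Set $F=I_p$. Draw $V\in\mathbb R^{p\times k}$ uniformly among matrices with orthonormal columns. In each task:
>
> 1. Form $\tilde y$ and then $y$, each an average of $rs$ full measurements. Next form $\hat a\in\mathbb R^k$ by averaging $s$ coordinate measurements of each column of $F^\top V$.
> 2. Let $\mathcal S$ be spanned by the eigenvectors of $F^\top F$ with eigenvalue below $1/2$. Estimate the projection of $\theta$ onto $\mathcal S$, using $s$ coordinate measurements per element of an orthonormal basis. Project this estimate onto the ball of radius $\sqrt\Lambda$ about $\tilde y$, and then onto $\{X:\|X\|\le1\}$. Call the result $\hat\theta$.
> 3. Run Algorithm 1 with $\hat\theta$ for the rest of the task.
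> 4. Set
> $$\lambda=\frac1{20\max\{\sqrt\Lambda,|F\tilde y|\}},\qquad g=\lambda(I-VV^\top)Fy,\qquad h=\lambda\hat a.$$
> 5. With probability $2/3$, **rotate**: draw $\omega\sim\mathcal N(0,I_k)$ and set
> $$b=h+\sqrt{(|h|^2+20\sigma^2)/r}\;\omega,\qquad V\leftarrow(V+gb^\top)(I+|g|^2bb^\top)^{-1/2}.$$
> Otherwise, **contract**: set $v=Vh$ and $F\leftarrow(I+vv^\top)^{-1/2}F$.

The columns of $V$ stay orthonormal because $V^\top g=0$. The matrix $F^\top F$ decreases in the semidefinite order, so $\|F\|\le1$. All steps are polynomial-time matrix operations. Task $i$ uses at most $(7r+\dim\mathcal S_i)s$ pulses.

The first theorem concerns only the observation model (1), with no limit on the length of a task.

**Theorem 1.** *For every sequence satisfying $\|\theta_i\|\le1$ and Assumption 3, and for every $s\ge1$,*
$$\mathbb E\max_i\dim\mathcal S_i\le C\ell r,\qquad \mathbb E\sum_{i=1}^N|\hat\theta_i-\theta_i|^2\le C\ell r\Lambda=O\Big(\ell^2\,\frac{Nr+m^2}{s}\Big).$$

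For control, choose
$$\rho=\sqrt{r^2+\frac{rm^2}N},\qquad Q(r)=\min\Big\{T,\ (\rho T)^{2/3},\ \rho\sqrt{T/\mu}\Big\},\qquad s=\Big\lceil\frac{Q(r)}r\Big\rceil. \tag{2}$$
If $7rsH\ge T$, play zero throughout. Otherwise Step 1 fits in every task. If a task ends during Step 2, proceed directly to Step 4.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 with the choices (2) satisfies*
$$\mathbb E R^{\rm meta}_N\le\widetilde O\big(Q(r)+D\sqrt T\big).$$

**Remark 1 (Short tasks).** For constant $D$, the regret per step is small as soon as $T\gg r^2$ and $NT\gg rm^2$, up to logarithms. Thus the input dimension constrains only the total experience $NT$.

**Remark 2 (Linear bandits).** With one output, (1) includes the linear bandit on the unit ball with independent, centered noise bounded by one. If $1/2\le|\theta_i|\le1$, playing $\hat\theta_i/|\hat\theta_i|$ loses at most $4|\hat\theta_i-\theta_i|^2$ per round. Theorem 1 with $s=\lceil\rho\sqrt T/r\rceil$ then gives total regret $\widetilde O(Nr\sqrt T+m\sqrt{rNT})$ for every task order and task length.

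### B. Algorithm without the Knowledge of $r$

The error of an estimate can be measured far more cheaply than the plant itself. Draw one vector $u=\varepsilon/\sqrt m$ and apply $2rs$ pulses $\varsigma_ju$, with fresh signs $\varsigma_j$. Let $d_1$ and $d_2$ be the averages of $\varsigma_jo_j-\hat\theta u$ over the two halves. The **validation score** is $\hat e=m\langle d_1,d_2\rangle$.

> **Algorithm 3: Meta-learning with unknown rank**
>
> Use epochs with guesses $r=1,2,4,\dots$. In each epoch choose the parameters by (2), and put $L=C_0\ell r$ for a large absolute constant $C_0$.
>
> 1. If $(9r+L)sH\ge T$, play zero in all remaining tasks.
> 2. Otherwise, if $r\ge\min\{m,N\}$, treat all remaining tasks independently. In each, average $rs$ full measurements, project onto $\{X:\|X\|\le1\}$, and run Algorithm 1.
> 3. Otherwise, restart Algorithm 2 and compute $\hat e$ between its Steps 2 and 3. End the epoch after any task at which the epoch's total score exceeds $L\Lambda$ or the updated $\mathcal S$ has dimension above $L$.

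**Theorem 3.** *Suppose Assumptions 1–2 hold. Let $r_*$ be the dimension of the span of $\theta_1,\dots,\theta_N$, clipped to $[1,m]$. Algorithm 3 satisfies*
$$\mathbb E R^{\rm meta}_N\le\widetilde O\big(Q(r_*)+D\sqrt T\big).$$

Since $r_*\le\min\{m,N\}$, the corresponding $\rho$ is at most $\sqrt2\,m$. The algorithm therefore retains the single-task rate when the tasks share nothing.

### C. Optimality

**Theorem 4.** *Let $n\ge2$, $\kappa\ge2$, $\gamma\le1/2$ and $r\le\min\{m,N\}$, and let $T$ exceed an absolute constant. For every controller there is an instance satisfying Assumptions 1–3 with $\mu=1$ on which*
$$\mathbb E R^{\rm meta}_N\ge c\min\{T,\rho\sqrt T\}.$$
*A controller that carries no information between tasks has meta-regret at least $c\min\{T,m\sqrt T\}$ on some instance in which all plants are equal.*

**Remark 3 (Comparison with independent learning).** For constant $\mu>0$ and $D\le\rho$, Theorems 2 and 4 determine the minimax meta-regret up to the factors hidden in $\widetilde O$. When $r^2\ll T\le m^2$ and $N\ge m^2/r$, meta-learning reduces linear regret to $\widetilde O(r\sqrt T)$.

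## V. Regret Analysis

We first record the properties of the measurements.

**Lemma 2.** *Conditionally on the past, a coordinate measurement has mean $\langle X,\theta\rangle$ and variance at most $3$. An average $y$ of $rs$ full measurements satisfies*
$$\mathbb Ey=\theta,\qquad \mathbb E|y-\theta|^2\le\frac{4m^2}{rs}\le\Lambda,\qquad \Pr\big(|y-\theta|>\sqrt\Lambda\big)\le2e^{-3\ell}.$$

*Proof.* The error of a coordinate measurement is
$$\sum_{j\ne l}\varepsilon_j\varepsilon_l\tau_l\,e_j^\top\theta f_l+\sum_j\varepsilon_je_j^\top\xi.$$
The two sums are centered and uncorrelated. Their variances are at most $2\sum_l\tau_l^2|\theta f_l|^2\le2$ and $|\xi|^2\le1$.

A full measurement has mean $\theta$ and norm at most $2m$. Successive errors are therefore martingale differences with second moment at most $4m^2$ and norm at most $3m$. Pinelis' inequality [23] states that a sum of $j$ Hilbert-space martingale differences of norm at most $\beta$ exceeds $t$ in norm with probability at most $2\exp(-t^2/(2j\beta^2))$. The tail bound follows from $rs\Lambda\ge54\ell m^2$. ∎

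The next two lemmas explain the Gaussian term in the rotation.

**Lemma 3.** *If $\omega\sim\mathcal N(0,I_d)$ with $d\ge5$, then for every $v\in\mathbb R^d$ and $\tau>0$,*
$$\mathbb E\log|v+\tau\omega|^2\ge\log\big(|v|^2+(d-4)\tau^2\big).$$

*Proof.* Scale to $\tau=1$. Then $|v+\omega|^2$ is chi-squared with $d+2P$ degrees of freedom, where $P$ is Poisson with mean $|v|^2/2$. Its inverse has mean $\mathbb E(d-2+2P)^{-1}$. The Poisson identity $|v|^2\,\mathbb Ef(P)=\mathbb E[2Pf(P-1)]$ gives
$$(|v|^2+d-4)\,\mathbb E|v+\omega|^{-2}=\mathbb E\Big[\frac{2P}{d-4+2P}+\frac{d-4}{d-2+2P}\Big]\le1.$$
Jensen's inequality completes the proof. ∎

**Lemma 4.** *Let $E\in\mathbb R^{r\times k}$ have full row rank, and let $\zeta$ lie in its row space. Let $h$ have mean $a$ and satisfy $\mathbb E|h-a|^2\le\sigma^2$. Form $b$ as in Step 5, and put $E'=E(I+\zeta b^\top)$. Then*
$$\mathbb E\log\frac{\det(E'E'^\top)}{\det(EE^\top)}\ge2\zeta^\top a-5(\zeta^\top a)^2.$$

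There is no loss term involving $|\zeta|$. This matters because $\zeta$ will be very large when the frame is poorly aligned with the tasks.

*Proof.* The claim is trivial for $\zeta=0$. Otherwise, split $b=(b_1,b_2)$ along the row space of $E$ and its complement. In these coordinates $E=[E_0,\,0]$ and $E'=E_0[I+\zeta b_1^\top,\ \zeta b_2^\top]$. The matrix determinant lemma gives
$$\frac{\det(E'E'^\top)}{\det(EE^\top)}=(1+\zeta^\top b)^2+|\zeta|^2|b_2|^2.$$

Given $h$, the right side is the squared norm of an isotropic Gaussian vector in dimension $k-r+1=r+4$. Its mean has norm at least $|1+\zeta^\top h|$, and each coordinate has variance $|\zeta|^2(|h|^2+20\sigma^2)/r$. By Lemma 3, the conditional expected logarithm is at least $f(\zeta^\top h)$, where
$$f(t)=\log(\chi(t)+z),\qquad \chi(t)=(1+t)^2+t^2,\qquad z=20\sigma^2|\zeta|^2.$$

Since $\chi\ge1/2$, $\chi''=4$ and $(\chi')^2\le8\chi$, we have $f''\ge-8/(1+z)$ everywhere. Put $\bar t=\zeta^\top a$. The variance of $\zeta^\top h$ is at most $z/20$, so
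$$\mathbb Ef(\zeta^\top h)\ge\log\chi(\bar t)+\log\Big(1+\frac z{\chi(\bar t)}\Big)-\frac z{5(1+z)}.$$
The same derivative bound with $z=0$ gives $\log\chi(\bar t)\ge2\bar t-4\bar t^2$.

If $|\bar t|\le1$, then $\chi(\bar t)\le5$. The middle term is then at least $z/(5+z)$, which covers the last term. If $|\bar t|>1$, the last term is at least $-\bar t^2$. ∎

We now define the potential. Let $U\in\mathbb R^{p\times r}$ be an orthonormal basis of the subspace in Assumption 3. Put
$$Z=FU,\qquad E=Z^\top V,\qquad \delta=\frac1{ms},$$
$$\Phi_1=\log\det(EE^\top),\qquad \Phi_2=\log\det(\delta I+Z^\top Z),\qquad \Psi=\Phi_1-4\Phi_2.$$
The term $\Phi_1$ measures the alignment of the frame with the contracted task subspace. The term $\Phi_2$ measures the volume still to be contracted. The matrix $E$ initially has full row rank almost surely, and both updates preserve this almost surely.

We will use twice that, for any $W$ of full row rank and any vector $v$,
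$$\det\big(W(I+vv^\top)^{-1}W^\top\big)=\det(WW^\top)\Big(1-\frac{|P_Wv|^2}{1+|v|^2}\Big)\ge\frac{\det(WW^\top)}{1+|v|^2}. \tag{3}$$
Here $P_W$ is the projection onto the row space of $W$.

**Lemma 5.** *Condition on the history up to and including $\tilde y$, and suppose $|\tilde y-\theta|\le\sqrt\Lambda$. Put $\phi=\lambda F\theta$. The change in $\Psi$ during the task satisfies*
$$\mathbb E\,\Delta\Psi\ge\tfrac14|\phi|^2-2\sigma^2.$$
*Moreover, $\mathbb E|h|^2\le|\phi|^2+\sigma^2$ and $\min\{|F\theta|^2,\Lambda\}\le1600\Lambda|\phi|^2$.*

*Proof.* The accuracy of $\tilde y$ gives
$$\frac{|F\theta|}{20(\sqrt\Lambda+|F\theta|)}\le|\phi|\le\frac1{10},$$
which proves the last claim.

Write $a=V^\top\phi$ and $\phi_\perp=\phi-Va$, so that $|\phi|^2=|a|^2+|\phi_\perp|^2$. With $\alpha=\lambda U^\top\theta$, we have $\phi=Z\alpha$ and $a=E^\top\alpha$. Since $s\Lambda\ge N$, we also have $\delta|\alpha|^2\le\sigma^2$. Lemma 2 and the order of the measurements give
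$$\mathbb Eg=\phi_\perp,\qquad \mathbb E|g|^2\le\tfrac1{80},\qquad \mathbb E[h\mid g]=a,\qquad \mathbb E\big[|h-a|^2\mid g\big]\le\frac{3k}{400s\Lambda}\le\sigma^2.$$
In particular, $\mathbb E|h|^2\le|a|^2+\sigma^2\le1$.

*Rotation.* The term $\Phi_2$ does not change. Before normalization, $E$ becomes
$$E+Z^\top gb^\top=E(I+\zeta b^\top),\qquad \zeta=E^\top(EE^\top)^{-1}Z^\top g.$$
The key identity is
$$\zeta^\top a=g^\top Z\alpha=g^\top\phi=g^\top\phi_\perp. \tag{4}$$
Thus the mean of $\zeta^\top a$ is $|\phi_\perp|^2$, however ill-conditioned $E$ may be.

By (3), normalization lowers $\Phi_1$ by at most $|g|^2|b|^2$. Since $k\le5r$, we have $\mathbb E[|b|^2\mid g]\le6|a|^2+106\sigma^2$. Applying Lemma 4 conditionally on $g$ and using (4), we obtain
$$\mathbb E[\Delta\Psi\mid\text{rotate}]\ge2|\phi_\perp|^2-\frac{5|\phi_\perp|^2+6|a|^2+106\sigma^2}{80}. \tag{5}$$

*Contraction.* The matrix $E$ becomes $E(I+hh^\top)^{-1/2}$, so (3) gives $\Delta\Phi_1\ge-|h|^2$. Let $Y=Z(\delta I+Z^\top Z)^{-1}Z^\top$. The determinant lemma gives
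$$-\Delta\Phi_2=-\log\Big(1-\frac{v^\top Yv}{1+|v|^2}\Big)\ge\frac{v^\top Yv}{1+|v|^2}.$$
The function $(v,t)\mapsto v^\top Yv/t$ is convex for $t>0$. Also $\mathbb Ev=Va$ and $\mathbb E(1+|v|^2)\le2$. Hence $\mathbb E(-\Delta\Phi_2)\ge\frac12(Va)^\top YVa$. Furthermore,
$$(Va)^\top YVa=\max_{\beta\in\mathbb R^r}\big\{2(Va)^\top Z\beta-|Z\beta|^2-\delta|\beta|^2\big\}\ge|a|^2-|\phi_\perp|^2-\sigma^2,$$
as the choice $\beta=\alpha$ shows. Therefore
$$\mathbb E[\Delta\Psi\mid\text{contract}]\ge|a|^2-2|\phi_\perp|^2-3\sigma^2. \tag{6}$$

Averaging (5) and (6) with weights $2/3$ and $1/3$ gives
$$\mathbb E\,\Delta\Psi\ge\tfrac58|\phi_\perp|^2+\tfrac{17}{60}|a|^2-\tfrac{113}{60}\sigma^2\ge\tfrac14|\phi|^2-2\sigma^2.\qquad∎$$

### A. Proof of Theorem 1

Let $\mathcal G_i$ be the event that $|\tilde y_j-\theta_j|\le\sqrt\Lambda$ for all $j\le i$. By Lemma 2,
$$\Pr(\mathcal G_N^c)\le2Ne^{-3\ell}\le\frac1{100ps}. \tag{7}$$

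We first bound the range of the potential. At all times $\Phi_1\le0$ and $\Phi_2\ge r\log\delta$, so $\Psi\le4r\log(ms)$. Initially, $\Phi_2\le r\log2$.

By rotational invariance, the initial $\det(EE^\top)$ has the distribution of
$$\frac{\det(\Omega_k^\top\Omega_k)}{\det(\Omega^\top\Omega)},$$
where $\Omega$ is a standard Gaussian $p\times r$ matrix and $\Omega_k$ consists of its first $k$ rows. The numerator is a product of chi-squared variables with at least five degrees of freedom each. Its expected logarithm is nonnegative by Lemma 3. The expected logarithm of the denominator is at most $r\log p$, by Hadamard's and Jensen's inequalities. Thus the initial $\Phi_1$ has mean at least $-r\log p$.

Now sum Lemma 5 over the tasks, stopping before the first inaccurate $\tilde y_i$. Since $N\sigma^2\le r$,
$$\sum_{i=1}^N\mathbb E\big[\mathbf 1_{\mathcal G_i}|\phi_i|^2\big]\le C\ell r. \tag{8}$$

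Each contraction increases $\operatorname{tr}(I-F^\top F)$ by at most $|h|^2$. Hence
$$\max_i\dim\mathcal S_i\le2\sum_i|h_i|^2.$$
On $\mathcal G_N$ we bound the expectation by Lemma 5 and (8). On its complement we use (7) and $\dim\mathcal S_i\le p$. This proves the first assertion.

By the definition of $\mathcal S_i$, the squared distance from $\theta_i$ to $\mathcal S_i$ is at most $2|F_i\theta_i|^2$. The coordinate measurements add expected squared error at most $3\dim\mathcal S_i/s$. On $\mathcal G_i$, both projections in Step 2 are onto convex sets containing $\theta_i$. They cannot increase the error, and they ensure
$$|\hat\theta_i-\theta_i|^2\le4\Lambda. \tag{9}$$
On this event, the conditional expected squared error is therefore at most
$$4\min\{|F_i\theta_i|^2,\Lambda\}+3\dim\mathcal S_i/s.$$
By Lemma 5, (8), the first assertion and $N/s\le\Lambda$, the expected sum of these terms is at most $C\ell r\Lambda$. The squared error never exceeds $4m$, so by (7) the remaining events contribute at most $\Lambda$. ∎

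### B. Proof of Theorem 2

Write $Q=Q(r)$. Zero input has regret $\widetilde O(T)$, which settles the case $Q=T$.

If $Q<T$, then $\rho<\sqrt T$, and hence $r\le\rho\le Q$ and $Q\le rs\le2Q$. If also $7rsH\ge T$, then $T=\widetilde O(Q)$, and zero input again suffices.

In the remaining case, complete any unfinished Step 2 with imaginary measurements. This affects neither the costs nor the outer loop. By Theorem 1, the expected probing time per task is $\widetilde O(Q)$ and
$$\frac1N\sum_i\mathbb E|\hat\theta_i-\theta_i|^2\le\widetilde O\Big(\frac{\rho^2}{Q}\Big).$$
Lemma 1 and Jensen's inequality give
$$\mathbb E R^{\rm meta}_N\le\widetilde O\Big(Q+D\sqrt T+\min\Big\{\frac{T\rho}{\sqrt Q},\ \frac{T\rho^2}{\mu Q}\Big\}\Big).$$
By (2), the last minimum is at most $Q$. ∎

### C. Proof of Theorem 3

Condition on the start of an epoch with guess $r$, and suppose it runs Algorithm 2. For one of its tasks, put $\Delta=\theta-\hat\theta$ and $e=|\Delta|^2$.

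Given $u$ and all earlier measurements, each of $d_1,d_2$ has mean $\Delta u$ and variance at most $1/(rs)$. Since $\mathbb E|\Delta\varepsilon|^4\le3e^2$, we get
$$\mathbb E\hat e=e,\qquad \mathbb E\hat e^2\le m^2\,\mathbb E\Big(|\Delta u|^2+\frac1{rs}\Big)^2\le6e^2+\frac{2m^2}{(rs)^2}.$$

Stop at the end of the epoch or before its first inaccurate $\tilde y$, whichever comes first. Let $X$ be the sum of the errors $e$ up to this point. Let $W$ be the largest absolute partial sum of $\hat e-e$. By (9) and Doob's inequality,
$$\mathbb EW^2\le96\Lambda\,\mathbb EX+\frac{8Nm^2}{(rs)^2}\le96\Lambda\,\mathbb EX+\Lambda^2. \tag{10}$$

*Every epoch is cheap.* Before its last task, the total score is at most $L\Lambda$. Thus $X\le L\Lambda+W+4\Lambda$, and (10) implies $\mathbb EX\le CL\Lambda$. This does not use Assumption 3. By (7), inaccurate values of $\tilde y$ add at most $\Lambda$ to the expected total error.

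Each task uses at most $(9r+L)s$ pulses. As in the proof of Theorem 2, the epoch contributes $\widetilde O(NQ(r))$ to the total regret, apart from the term $\widetilde O(D\sqrt T)$ per task. The same bound holds for an epoch that plays zero. It also holds for an epoch that treats tasks independently, by Lemma 2 and because $\rho\ge m$ in that case.

*Large guesses rarely fail.* Suppose $r_*\le r<\min\{m,N\}$. Then Theorem 1 applies to the remaining tasks, padded with zero tasks to length $N$. Together with (10), it gives
$$\mathbb E(X+W)\le C\ell r\Lambda,\qquad \mathbb E\max\dim\mathcal S\le C\ell r,$$
with $C$ independent of $C_0$. For large $C_0$, Markov's inequality and (7) show that another epoch is started with probability at most $1/4$. Guesses $r\ge\min\{m,N\}$ are never abandoned.

There are $O(\log(2r_*))$ epochs up to the first guess at least $r_*$. The $j$th epoch after that is reached with probability at most $4^{-j}$. Since $Q(2r)\le2Q(r)$, summing over epochs proves the theorem. ∎

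### D. Proof of Theorem 4

We use the van Trees argument [24] on blocks of identical plants. The two choices of block size parallel the bandit lower bound in [12]. It suffices to treat $n=2$.

Consider a block of $N'$ tasks. Fix $d\le m$, and put
$$S=N'T,\qquad \epsilon^2=\min\{1/(4d),\,S^{-1/2}\}.$$
Let $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$. This density has mean zero and Fisher information $\pi^2$. Draw the first $d$ coordinates of $b\in\mathbb R^m$ independently as $\epsilon$ times a sample from $f$, and set the others to zero. Every task in the block has
$$A=0,\qquad B=e_1b^\top,\qquad w_t=\tfrac12(\omega_t,1),\qquad c_t(x,u)=|x-e_1|^2+|u|^2,$$
where $e_1,e_2$ are the standard basis vectors and the $\omega_t$ are independent with density $f$.

For $t<T$, the input $u_t$ affects the expected cost through $(b^\top u_t-1)^2+|u_t|^2$. This is minimized at $u^*=b/(1+|b|^2)$, and its excess over the minimum is at least $|u_t-u^*|^2$. The gain $K=2u^*e_2^\top$ belongs to $\Pi_i$ and plays $u^*$ from time 2 onward. Its first and last inputs each lose at most $|b|^2$. Hence the expected regret of the block is at least
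$$\tfrac12\mathcal R-3N'd\epsilon^2,\qquad \mathcal R=\sum_{\text{block}}\mathbb E|u_t-u^*|^2. \tag{11}$$

We claim that $\mathcal R\ge cSd\epsilon^2$. We may suppose $\mathcal R\le Sd\epsilon^2$, in which case
$$\sum_{\text{block}}\mathbb E|u_t|^2\le4Sd\epsilon^2\le4d/\epsilon^2.$$

Given the controller's randomness and all earlier blocks, consider the joint density of $b$ and the states in this block. Let $\psi$ be the gradient of its logarithm in the $d$ free coordinates of $b$. The contributions of the prior and the successive transitions are orthogonal, so
$$\mathbb E|\psi|^2\le\frac{\pi^2d}{\epsilon^2}+4\pi^2\sum_{\text{block}}\mathbb E|u_t|^2\le\frac{17\pi^2d}{\epsilon^2}.$$
The density is continuously differentiable and compactly supported in $b$. Integration by parts and $|b|^2\le1/4$ give
$$\mathbb E\langle u_t-u^*,\psi\rangle=\mathbb E\Big[\frac d{1+|b|^2}-\frac{2|b|^2}{(1+|b|^2)^2}\Big]\ge\frac d3.$$
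By Cauchy–Schwarz, $\mathbb E|u_t-u^*|^2\ge d\epsilon^2/(153\pi^2)$ at every step. This proves the claim. For $T$ above an absolute constant, (11) is therefore at least $c\min\{S,d\sqrt S\}$.

We apply this in two ways, with independent draws of $b$ across blocks.

- Take $N$ blocks with $N'=1$ and $d=r$. The meta-regret is at least $c\min\{T,r\sqrt T\}$.
- Take $r$ blocks, each with $N'\ge N/(2r)$, and $d=m$. The meta-regret is at least $c\min\{T,m\sqrt{rT/N}\}$.

Both constructions satisfy Assumption 3, and the larger bound is at least $c\min\{T,\rho\sqrt T\}$. For a controller that carries no information between tasks, the case $N'=1$, $d=m$ applies to each task even when the same $b$ is used throughout. In each case, averaging yields a fixed instance with the stated regret. ∎

## VI. Conclusion

For strongly convex costs, the price of unknown dynamics across tasks has two parts. The term $r\sqrt T$ pays for locating each plant within the shared subspace. The term $m\sqrt{rT/N}$ pays for learning that subspace. Short tasks, adversarial task order and unknown rank add only logarithmic factors.

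The analysis assumes an exactly low-rank family and an oblivious adversary. An extension to approximately low-rank families at the same rate is not proved here. We also do not prove that the bound for merely convex costs is tight.

## Appendix A: Proof of Lemma 1

Every input has norm at most $\bar u=2\nu(H'+1)(1+\kappa/\gamma)$. All states and cost gradients therefore have norm $\widetilde O(1)$, and the regret is always $\widetilde O(T)$.

Put $\Delta=G-\hat G$. Then
$$\|\Delta\|_1\le\Gamma\sqrt{He}+\frac{\kappa^2}{\gamma T}.$$
If $\|\Delta\|_1>1/\bar u$, then either $1/e$ or $T$ is $\widetilde O(1)$, and the bound $\widetilde O(T)$ suffices. So assume $\|\Delta\|_1\le1/\bar u$. The projection defining $\hat x^0$ is then inactive, and $\hat x^0=x^0+\Delta u$.

*Representing the comparator.* Let $K\in\Pi_i$ generate $z^*=(x^*,u^*)$. Then $u^*=\Xi x^0$, where
$$\Xi=K+K\sum_{l\ge1}(A+BK)^{l-1}BK\,q^l.$$
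We have $\|\Xi\|_1\le\nu$ and $\sum_l|\Xi^{[l]}|\le\nu D$. Put $x^\dagger=x^0+\Delta u^*$. Since $\|\Xi\Delta\|_1\le1/2$,
$$u^*=(I+\Xi\Delta)^{-1}\Xi\,x^\dagger,\qquad x^*=x^\dagger+\hat Gu^*.$$

Let a subscript $H$ denote truncation at degree $H$, and define
$$M^*=\sum_{j=0}^{\lceil\log_2T\rceil}(-\Xi_H\Delta_H)^j\,\Xi_H.$$
This filter belongs to $\mathcal M$, and its coefficient vector has Euclidean norm at most $2\nu D$. The discarded tails of $\Xi$, of $\Delta$ and of the geometric series all have norm $\widetilde O(1/T)$. Hence
$$\big\|M^*-(I+\Xi\Delta)^{-1}\Xi\big\|_1=\widetilde O(1/T).$$
Because $\hat x^0-x^\dagger=\Delta(u-u^*)$, it follows that
$$\sum_t|z_t(M^*)-z_t^*|\le\widetilde O\Big(1+\sqrt e\sum_t|u_t-u_t^*|\Big). \tag{12}$$

*Online gradient descent.* Write $z_t=(x_t,u_t)$. The loss $M\mapsto\langle\nabla c_t(z_t),z_t(M)\rangle$ is affine. Its gradient is a sum of $\widetilde O(1)$ rank-one blocks, each of norm $\widetilde O(1)$. The standard projected-gradient bound therefore gives regret $\widetilde O(D\sqrt T)$ against $M^*$.

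Consecutive iterates differ by $\widetilde O(D/\sqrt T)$, and $x=\hat x^0+\hat Gu$. Thus $|z_t-z_t(M_t)|=\widetilde O(D/\sqrt T)$ for $t>t_0+H$. Consequently,
$$\sum_t\big\langle\nabla c_t(z_t),\,z_t-z_t(M^*)\big\rangle\le\widetilde O(t_0+D\sqrt T). \tag{13}$$

*Combining the bounds.* By $\mu$-strong convexity, (12) and (13), the regret is at most
$$\widetilde O(t_0+D\sqrt T)+\sum_t\Big(\widetilde O(\sqrt e)\,|u_t-u_t^*|-\frac\mu2|u_t-u_t^*|^2\Big).$$
Each summand is at most $\widetilde O(\sqrt e)$ because the inputs are bounded. When $\mu>0$, it is also at most $\widetilde O(e/\mu)$ by completing the square. ∎
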